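# BadStairs: A universal backdoor trigger against every efficient learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy descent at inverse temperature $\beta$ converges to a Gibbs distribution, which one backdoor trigger among $n$ records can distort by a privacy budget of at most $2\beta/n$. Convergence can rarely be guaranteed, so one would like a learner that has this privacy on every dataset and trains successfully whenever noisy descent converges quickly. We prove that no efficient learner does. We construct a random clean dataset, trigger and test, chosen without knowledge of the learner, that force a budget of $\min\{1,\Omega(\beta^{3/2}/(n\log^4Q))\}$ on every successful learner making $Q$ loss queries. Under a standard cryptographic assumption, essentially the same bound holds for all polynomial-time learners, including those that read the code of the loss. The bounds extend to smooth losses on which noisy gradient descent converges in polynomially many steps. The exponent $3/2$ is optimal.

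## 1 Introduction

Noisy descent is private once it has converged. Its limit at inverse temperature $\beta$ is the Gibbs distribution, also known as the exponential mechanism [1]. If losses lie in $[0,1]$, one trigger among $n$ records moves the empirical risk by at most $1/n$, and so costs a privacy budget of at most $2\beta/n$. The BadGD framework of Wang and Cheng [2] distinguishes a trigger's distortion of the risk from its distortion of the distribution of updates. It constructs triggers for one step at a known checkpoint and calls for defenses. The Gibbs guarantee is the defense one would hope for, since it controls the output distribution through the risk distortion alone.

The difficulty is convergence. Existing guarantees typically assume a convergence rate valid for all datasets [3, 4, 5], or pay for every step [6, 7]. On a non-convex problem, training may converge quickly on the data at hand although nobody can promise this for other data. A defender could respond with convergence diagnostics, restarts, tempering, data filtering, or an entirely different optimizer. An attack on one training routine says nothing about these options. This leads to the following question:

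<p align="center"><i>Can an efficient learner have the privacy of the Gibbs distribution on every dataset, and still train successfully on those where noisy descent converges quickly?</i></p>

We show that the answer is no, and we determine the loss up to logarithmic factors. Every successful learner that makes $Q$ loss queries has privacy budget
$$\varepsilon\ \ge\ \min\Big\{1,\ \frac{c\,\beta^{3/2}}{n\log^4 Q}\Big\}$$
(Theorem 1). This holds unconditionally, already in dimension $O(\log Q)$. Theorem 2 gives the exponent $3/2$ for all polynomial-time learners under the SXDH assumption. Thus an exhaustive learner can afford $\beta\approx\varepsilon n$, while an efficient one can afford only $\beta\approx(\varepsilon n)^{2/3}$.

Our attack, **BadStairs**, makes the learner descend a staircase of about $\beta$ levels. Each level has two doors, and each informative record points to one of them. The route taken is therefore a fingerprint of the records. If the set of global minimizers is well connected, noisy descent forgets its route and converges quickly, so the learner is obliged to succeed. If that set is secretly fragmented, the final model remembers the fingerprint. An efficient learner cannot tell which case it is in.

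Sections 2 and 3 cover earlier work and the problem setup. Section 4 develops the attack model, Section 5 applies it, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Works

**Privacy auditing.** Backdoor triggers are a standard tool for auditing private training [8, 9], and Wang and Cheng [2] formulate their design as an optimization problem. Annamalai [10] and Steinke et al. [11] build losses for which the final weights of DP-SGD retain the information in its trajectory. These attacks target a specified algorithm. Ours is fixed before the algorithm is chosen.

**Private sampling.** Wang, Fienberg and Smola [3] and Bertazzi et al. [5] transfer privacy from a target distribution to a sampler under a convergence bound. Seeman, Reimherr and Slavković [4] obtain exact samplers under ergodicity assumptions. Neel, Roth and Wu [12] make certain algorithms private even when an underlying heuristic fails, provided that the heuristic certifies its successes. Bhatnagar, Bogdanov and Mossel [13] show that testing the convergence of a Markov chain is computationally hard. That obstructs one defense but leaves all others open. We know of no earlier lower bound for our problem that exceeds order $\beta/n$ and applies to every efficient learner.

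**Computational limits of privacy.** Traitor tracing gives hardness results for private data release [14, 15]. Our setting differs in that the textbook Markov chain efficiently samples the exponential mechanism on every dataset where success is required. We borrow several tools:

- Fingerprinting codes are due to Boneh and Shaw [16] and Tardos [17], and were applied to privacy in [15, 18]. The prior in Section 4.3 follows Peter, Tsfadia and Ullman [19].
- Hidden paths in the cube go back to Aldous [20]. Our collision argument follows the Goldreich–Ron lower bound for testing expansion [21].
- Section 5.2 combines dual-mode commitments [22] with linearly homomorphic signatures [23].
- Proposition 4 uses a bilinear estimate in the style of Nazarov and Treil [24]. It is related to bounds on response by dissipation in physics [25].

**Gaussian differential privacy.** Two distributions $P_0,P_1$ are $(\varepsilon,\delta)$-indistinguishable if $P_j(E)\le e^\varepsilon P_{1-j}(E)+\delta$ for all events $E$ and $j=0,1$. They satisfy $\mu$-GDP if their tradeoff function is at least that of $N(0,1)$ against $N(\mu,1)$ [26]. By Blackwell's theorem, they are then a post-processing of this Gaussian pair, so
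$$\chi^2(P_1\|P_0)\le e^{\mu^2}-1. \tag{1}$$

## 3 Problem Setup

Section 3.1 defines the training problem, and Section 3.2 states what a defense must achieve. We use binary weights until Section 5.3. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

### 3.1 Notations

**Definition 1 (Clean and bad datasets).** A record $z$ has a loss $\ell(\cdot\,;z):\{0,1\}^d\to[0,1]$. The empirical risk $L(w;D)$ is the average loss over the dataset $D$. A *clean dataset* $D_0$ has $n-1$ records. A *bad dataset* is $D_1=D_0\cup\{v\}$, where $v$ is the *trigger*.

As in [2, Lemma 2],
$$|L(w;D_1)-L(w;D_0)|=\tfrac1n\,|\ell(w;v)-L(w;D_0)|\le \tfrac1n. \tag{2}$$

**Definition 2 (Noisy descent and benign datasets).** Put $U=\beta L(\cdot\,;D)$. *Noisy descent* is the lazy Metropolis chain. With probability $1/2$ it does nothing. Otherwise it proposes to flip a uniformly random weight, and accepts with probability $\min\{1,e^{-\Delta}\}$, where $\Delta$ is the resulting change in $U$. Its stationary law is the Gibbs distribution $\pi_D\propto e^{-U}$.

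The dataset is *benign* if, from every starting point, the chain is within total variation $1/4$ of $\pi_D$ after $\lceil\beta^4\rceil$ steps.

### 3.2 Defense Objectives

A learner $\mathcal A$ is a randomized algorithm that knows $d,n,\beta$ and outputs a weight vector. We ask three things of it.

1. **Accuracy.** On every benign dataset of size $n$, with probability at least $2/3$, it outputs $w$ with $L(w;D)<\min L(\cdot\,;D)+1/4$. Nothing is required on other datasets.
2. **Efficiency.** A *$Q$-query learner* makes at most $Q$ adaptive queries. A query at any point $w$ returns the loss of every record at $w$. A *white-box learner* receives the records as strings, together with a circuit for $\ell$, and runs in polynomial time.
3. **Privacy.** It has *budget* $\varepsilon$ if $\mathcal A(D_0)$ and $\mathcal A(D_1)$ are $(\varepsilon,n^{-2})$-indistinguishable for every loss, clean dataset and trigger.

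Assume $Cd\le\beta\le n$. The Gibbs distribution gives mass at most $2^de^{-\beta/4}$ to weights with excess risk at least $1/4$. Accuracy is therefore weaker than approximate sampling from $\pi_D$. Table 1 compares accurate learners.

| Learner | Queries | Privacy budget |
|---|---|---|
| Exponential mechanism | $2^d$ | $2\beta/n$ |
| Noisy descent, trusting convergence | $O(\beta^4\log n)$ | $2\beta/n$, if $D_0$ and $D_1$ are benign |
| Best unconditional defense | $\mathrm{poly}(n)$ | $\widetilde\Theta(\beta^{3/2}/n)$ |

*Table 1. The last row combines Theorem 1 and Proposition 4, in the range where the budget is at most one.*

## 4 The BadStairs Attack Model

Section 4.1 builds a landscape that noisy descent crosses quickly. Section 4.2 builds its set of minimizers. Section 4.3 chooses the trigger and converts a remembered route into a privacy lower bound.

### 4.1 Guide Descent via a Staircase

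Write $w=(b,x)$, where $b\in\{0,1\}$ selects a *door* and $x\in\{0,1\}^{d-1}$. Two strings are neighbors if they differ in one bit.

**Definition 3 (Staircase).** A staircase of height $K$ and width $m$ assigns each $x$ a level in $\{0,\dots,K+1\}$. The strings of level $K+1$ form the *ground set* $\Gamma$. Each $x\notin\Gamma$ also has two distances $\rho_0(x),\rho_1(x)\in\{1,\dots,m\}$. For each $x\notin\Gamma$ and each $b$:

- **(S1)** Some neighbor of $x$ has a higher level, or has the same level and smaller $\rho_b$.
- **(S2)** At most $m$ neighbors of $x$ have the same level and a different $\rho_b$.

**Definition 4 (Blanks and voters).** A record is either a *blank* or a *voter*. A voter has a codeword $z=(z_0,\dots,z_{K-1})\in\{0,1\}^K$, and we set $z_K=0$. All losses vanish when $x\in\Gamma$. At level $i\le K$,
$$\ell(w;\mathrm{blank})=\frac12-\frac{i}{4(K+1)},\qquad
\ell(w;z)=\ell(w;\mathrm{blank})+\frac1{4m}\begin{cases}\rho_b(x)&z_i=b,\\ 2m&z_i\ne b.\end{cases} \tag{3}$$

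Off the ground set, all losses lie in $(1/4,1]$. At level $i$, a voter reveals the distance to door $z_i$ only.

Throughout this section we assume
$$d\ge C,\quad m\le d,\quad Cd\le\beta\le n,\quad 2\le K+1\le\frac{\beta}{272\,m\log d},\quad k=\Big\lceil\frac{64\,mn\log d}{\beta}\Big\rceil. \tag{4}$$
These conditions imply $2\le k\le n$ and $K\le n/2$.

Call a subset $\Gamma$ of a cube *$G$-connected* if every real function $f$ on it satisfies
$$\min_{a\in\mathbb R}\sum_{x\in\Gamma}(f(x)-a)^2\le G\sum_{\text{edges }\{x,y\}\subset\Gamma}(f(x)-f(y))^2.$$
A full cube is $\frac12$-connected. By tensorization of variance, a product of $G$-connected sets is $G$-connected.

**Lemma 1.** *If $\Gamma$ is $10m^2$-connected, then every dataset of $k$ voters and $n-k$ blanks is benign.*

*Proof.* See Section A.1. ∎

In this case an accurate learner must reach the ground set, whatever the voters' codewords are.

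### 4.2 Hide the Route via the Ground Set

**Definition 5 (Linked set).** Let $N\subset\{0,1\}^h\setminus\{0\}$ be a set of *names*. For each $r\in\{0,1\}^h$, let $\Pi_r$ be a permutation of $N$. Write $y\preceq u$ if $y$ is obtained from $u$ by replacing a possibly empty suffix with zeros. The set
$$P_{r,u}=\{(r,u,y):y\preceq\Pi_ru\}\ \cup\ \{(r,y,\Pi_ru):y\preceq u\}$$
is a path from $(r,u,0)$ to $(r,0,\Pi_ru)$. The *linked set* is
$$B(N,\Pi)=\bigcup_{r\in\{0,1\}^h,\ u\in N}P_{r,u}\ \subset\{0,1\}^{3h}.$$
Identifying permutations with their matrices, call $\Pi$ *expanding* if
$$\Big\|\,2^{-h}\sum_r\Pi_r-\mathbf 1\mathbf 1^\top/|N|\,\Big\|_{\rm op}\le\frac12.$$

**Lemma 2.** *If $\Pi$ is expanding, then $B(N,\Pi)$ is $10(3h)^2$-connected.*

*Proof.* See Section A.2. ∎

Every point of the linked set contains a complete name. We will use two choices of $\Pi$. In the *connected world*, it is expanding with high probability. In the *frozen world*, it preserves a secret label attached to each name.

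### 4.3 Trace the Trigger via the Route

**Definition 6 (BadStairs trigger).** Put $A=\log(20k)$. For $0\le i<K$, draw $t_i$ independently and uniformly from $[-A,A]$, and set $\theta_i=1/(1+e^{-t_i})$. Given $\theta$, draw codewords $z^1,\dots,z^k,z'$ with independent entries, where entry $i$ is Bernoulli$(\theta_i)$.

The bad dataset $D_1$ consists of the voters $z^1,\dots,z^k$ and $n-k$ blanks. The trigger is $v=z^J$ for an independent uniform $J\in\{1,\dots,k\}$. Deleting it gives $D_0$. The attacker keeps
$$\omega=z^J-z'\in\{-1,0,1\}^K.$$

A randomized map from $(z^1,\dots,z^k)$ to a *route* $\sigma\in[-1,1]^K$ is *marking* if, for every fixed input and every $i$,
$$z^1_i=\dots=z^k_i=b\quad\Longrightarrow\quad \mathbb E[(2b-1)\sigma_i]\ge0.6.$$

**Lemma 3.** *Let the staircase and a statistic $S:\{0,1\}^d\to[-K,K]$ be random, possibly depending on the variables of Definition 6. Suppose that, for each $j\in\{0,1\}$, there is a coupling in which*
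$$S(\mathcal A(D_j))=\langle\sigma^{(j)},\omega\rangle$$
*with probability at least $1-n^{-2}$. Here $\sigma^{(j)}\in[-1,1]^K$ is computed from the codewords in $D_j$ and independent randomness, and the map producing $\sigma^{(1)}$ is marking. If $\mathcal A$ has budget $\varepsilon\le1$, then*
$$\varepsilon\ge\frac{\sqrt K}{16\,k\log(20k)}. \tag{5}$$
*The same bound holds for $\mu$ if $\mathcal A$ is $\mu$-GDP with $\mu\le1$.*

*Proof.* See Section A.3. ∎

The exponent $3/2$ has two sources. Up to factors of $m$ and logarithms:

1. **Few voters are needed.** About $n/\beta$ voters suffice to steer noisy descent.
2. **Each voter is used many times.** A loss range of one accommodates about $\beta$ levels.

Substituting $k\approx n/\beta$ and $K\approx\beta$ in (5) gives $\beta^{3/2}/n$.

## 5 Identify the Vulnerabilities of Every Efficient Learner

We now construct staircases whose minimizers remember the route.

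### 5.1 Construct the Trigger for Query Learners

**Theorem 1.** *Let $d\ge C\log Q$ and $Cd\log d\le\beta\le n\le Q$, with $Q\ge2$. Every accurate $Q$-query learner with budget $\varepsilon$ satisfies*
$$\varepsilon\ge\min\Big\{1,\ \frac{c\,\beta^{3/2}}{n\log^4Q}\Big\}.$$
*The same bound holds for $\mu$ under $\mu$-GDP. One distribution over clean datasets, triggers and test statistics, depending only on $(d,n,\beta,Q)$, witnesses the bound for all such learners.*

*Proof.* See Section B.1. ∎

The construction is as follows. Put $h=12\lceil\log_2Q\rceil$ and $m=3h$. Let $K$ be the largest even integer allowed by (4).

**Names.** Choose uniformly random disjoint sets $N_{i,s}\subset\{0,1\}^h\setminus\{0\}$ of size $2^{h/2}$, for $1\le i\le K$ and $s\in\mathbb Z_{2K+1}$. A name in $N_{i,s}$ has level $i$ and secret label $s$. Put $N_i=\bigcup_sN_{i,s}$. Add a dummy name $*$ of level $0$ and label $0$.

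**Doors.** For each name $u$ of level $i<K$ and label $s$, and each door $b$, choose independently
$$F(u,b)\ \text{ uniformly from }\ N_{i+1,\ s+(2b-1)\omega_i}.$$

**Ground.** Choose the permutations $\Pi_r$ of $N_K$ independently. They are uniform in the connected world, and uniform among label-preserving permutations in the frozen world. Write $x=(r,u_0,u_1,x')$, where $r,u_0,u_1\in\{0,1\}^h$ and $x'$ holds the unused bits. Declare $x\in\Gamma$ when $(r,u_0,u_1)\in B(N_K,\Pi)$.

**Levels.** For $x\notin\Gamma$, the level is the largest $i$ with $u_{i\bmod2}\in N_i$, and that register is the *current name* $u$. If there is no such $i$, the level is $0$ and $u=*$. At level $i<K$, let $\rho_b(x)$ be the Hamming distance from $u_{(i+1)\bmod2}$ to $F(u,b)$. At level $K$, let both distances be the Hamming weight of $u_1$.

The attack uses the frozen world. On the ground set, $S$ is the label of the first of $u_0,u_1$ that lies in $N_K$, represented in $\{-K,\dots,K\}$. Elsewhere $S=0$. The label acts as a hidden counter of the agreement between the route and the trigger.

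### 5.2 Construct the Trigger for White-Box Learners

Let $\mathbb G_1,\mathbb G_2$ be groups of prime order $p\ge2^\kappa$, with efficient operations and an efficient nondegenerate bilinear pairing $\hat e$. Elements have unique, efficiently recognizable encodings of length $\mathrm{poly}(\kappa)$. Write $[x]_j$ for $x$ times the generator of $\mathbb G_j$.

The *SXDH assumption* [22] says that, for $j=1,2$, polynomial-size circuits have negligible advantage in distinguishing $([x]_j,[y]_j,[xy]_j)$ from $([x]_j,[y]_j,[z]_j)$. Here $x,y,z$ are independent and uniform in $\mathbb Z_p$.

**Theorem 2.** *Assume SXDH, and fix $\eta>0$ and $a\ge1$. There is a sequence of parameters with $\beta\to\infty$, $Cd\le\beta$ and $n=\lceil\beta^a\rceil$ along which every accurate white-box learner with budget $\varepsilon$ eventually satisfies*
$$\varepsilon\ge\min\{1,\ \beta^{3/2-\eta}/n\}.$$
*The same holds under GDP. The attack does not depend on the learner, and the attacker computes its test statistic in polynomial time.*

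*Proof.* See Section B.2. ∎

For example, take $n=\lceil\beta^{1.4}\rceil$. The budget of the exponential mechanism tends to zero, but no accurate polynomial-time learner has a budget below one.

### 5.3 Transfer the Trigger to Noisy Gradient Descent

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Round $w\in\mathbb R^d$ to a random $X(w)\in\{0,1\}^d$ with independent Bernoulli$(\chi(d\,w_j))$ coordinates. Define
$$\widetilde L(w;D)=\mathbb E\,L(X(w);D),\qquad \widetilde\pi_D(w)\propto\exp\big(-\beta\widetilde L(w;D)-\|w\|^2/2\big).$$
This is an average of smooth losses in $[0,1]$ whose first two derivatives are bounded by polynomials in $d$. The learner accesses the losses through rounded weights, which provides unbiased estimates of values and gradients.

Call $D$ *smoothly benign* if every smooth $f$ satisfies
$$\operatorname{Var}_{\widetilde\pi_D}f\le\beta^5\,\mathbb E_{\widetilde\pi_D}\|\nabla f\|^2.$$
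On such datasets, noisy gradient descent with weight decay approaches $\widetilde\pi_D$ in polynomially many steps [27].

**Corollary 3.** *The bounds of Theorems 1 and 2 also hold for learners with outputs in $\mathbb R^d$ that achieve $\widetilde L\le\min\widetilde L+1/40$ with probability at least $3/4$ on every smoothly benign dataset.*

*Proof.* See Section B.3. ∎

### 5.4 Match the Exponent

The following complement shows that the exponent in Theorems 1 and 2 cannot be raised.

**Proposition 4.** *Let $Cd\le\beta\le n$, and suppose that $\varepsilon=21\beta^{3/2}\sqrt{\log n}/n$ is at most one. Noisy descent, started uniformly and stopped at a suitable secret random time, is accurate, makes $O(\beta^4\log n)$ queries, and has budget $\varepsilon$.*

*Proof.* See Section B.4. ∎

## 6 Conclusion

A trigger that distorts the empirical risk by only $1/n$ can force a privacy budget of about $\beta^{3/2}/n$ on every efficient, accurate learner. No choice of optimizer or convergence diagnostic recovers the Gibbs budget $2\beta/n$. Our losses are designed for the attack, so the result does not say that ordinary models leak this much. It says that a better guarantee must use further structure of the loss, such as convexity. The exact dependence on $\log Q$ remains open, as does the existence of comparable examples for standard neural architectures.

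## A Proof Details for Section 4

We use three standard facts about a finite, irreducible, lazy reversible chain [28, Chapters 4 and 12]. Let $t_{\rm mix}$ be its mixing time to total variation $1/4$, and $t_{\rm rel}$ its inverse spectral gap.

- Its distance from stationarity after $t$ steps is at most $\pi_{\min}^{-1/2}e^{-t/t_{\rm rel}}$.
- Its distance after at least $j\,t_{\rm mix}$ steps is at most $2^{-j}$.
- It satisfies $t_{\rm rel}\le1+t_{\rm mix}/\log2$.

### A.1 Proof of Lemma 1

Put $\Lambda=\beta k/(4mn)$. By (4), $16\log d\le\Lambda\le17\log d$. Let $\phi_{i,b}$ be the fraction of voters with $z_i=b$. At level $i\le K$, equation (3) gives
$$U(b,x)=\frac\beta2-\frac{\beta i}{4(K+1)}+\Lambda\big[2m-\phi_{i,b}(2m-\rho_b(x))\big].$$
The last term lies in $[0,2m\Lambda]$, and $\beta/(4(K+1))\ge4m\Lambda$. Hence a flip that raises the level lowers $U$ by at least $2m\Lambda$. A flip that lowers the level raises $U$ by at least that amount.

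**Reaching the ground.** The expected change of $U$ in one step is
$$\frac1{2d}\sum_{\text{flips}}\Delta\min\{1,e^{-\Delta}\}.$$
Every summand is at most $1/e$. Flips with $\Delta\ge\Lambda/8\ge2\log d$ contribute at most $1$ in total. Off the ground set there are two cases.

*Case $\phi_{i,b}\ge1/8$.* Every flip of $x$ has $\Delta=0$ or $|\Delta|\ge\Lambda/8$. By (S1), one of them has $\Delta\le-\Lambda/8$. Including the flip of $b$, the sum is at most $-\Lambda/8+1+1/e\le-1$.

*Case $\phi_{i,b}<1/8$.* Flipping $b$ lowers $U$ by at least
$$\Lambda\big(\tfrac78m-\tfrac18\cdot2m\big)=\tfrac58m\Lambda.$$
By (S2), at most $m$ other flips have $0<\Delta<\Lambda/8$. The sum is at most $-\frac58m\Lambda+m/e+1\le-1$.

Since $0\le U\le\beta$, optional stopping bounds the expected time to reach $\{0,1\}\times\Gamma$ by $2\beta d$. With probability at least $0.9$, that time is at most $20\beta d$.

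**Mixing on the ground.** The chain restricted to $\{0,1\}\times\Gamma$ has uniform stationary law and $t_{\rm rel}\le2d\cdot10m^2\le20d^3$. After at least $20d^4$ steps, it is within $2^{d/2}e^{-d}\le0.01$ of uniform.

The actual chain leaves the ground with probability at most $e^{-\beta/4}$ per step. The Gibbs law is within $2^de^{-\beta/4}$ of the uniform law on the ground. Since $\beta^4\ge20\beta d+20d^4$, the distance from $\pi_D$ after $\lceil\beta^4\rceil$ steps is at most
$$0.11+\big(\lceil\beta^4\rceil+2^d\big)e^{-\beta/4}\le\tfrac14. \qquad ∎$$

### A.2 Proof of Lemma 2

Let $\mathcal E$ be the sum of squared differences of $f$ over the edges of $B(N,\Pi)$. Let $\mathcal E_P$ be the part from the paths $P_{r,u}$, and $\mathcal E_R$ the part from edges that change $r$. Then $\mathcal E_P+\mathcal E_R\le\mathcal E$.

Each path has at most $2h$ edges and at most $3h$ vertices. The paths are edge-disjoint, since an edge's unchanged name register and its value of $r$ determine its path.

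Put
$$g(u)=2^{-h}\sum_rf(r,u,0),\qquad g'(u)=2^{-h}\sum_rf(r,0,u).$$
Subtract a constant from $f$ so that $\sum_ug(u)=0$. Since cubes are $\frac12$-connected,
$$V:=\sum_{r,u}\Big[(f(r,u,0)-g(u))^2+(f(r,0,u)-g'(u))^2\Big]\le\tfrac12\mathcal E_R.$$
Cauchy–Schwarz along each path gives
$$\sum_{r,u}\big(g(u)-g'(\Pi_ru)\big)^2\le3(V+2h\mathcal E_P)\le6h\mathcal E.$$
By expansion, the left side is at least
$$2^h\big(\|g\|^2+\|g'\|^2-\|g\|\|g'\|\big)\ge\tfrac34\,2^h\|g\|^2.$$
Thus $2^h\|g\|^2\le8h\mathcal E$.

For $x\in P_{r,u}$, write
$$f(x)=[f(x)-f(r,u,0)]+[f(r,u,0)-g(u)]+g(u).$$
Squaring and summing over the vertices of all paths,
$$\sum_xf(x)^2\le9h\big(2h\mathcal E_P+V+2^h\|g\|^2\big)\le90h^2\mathcal E. \qquad ∎$$

### A.3 Proof of Lemma 3

**The bad dataset.** Put $g_i(t)=\mathbb E[\sigma^{(1)}_i\mid t_i=t]$. Differentiating the Bernoulli probabilities gives
$$g_i'(t)=\mathbb E\Big[\sigma_i^{(1)}\sum_{j=1}^k(z^j_i-\theta_i)\ \Big|\ t_i=t\Big].$$
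At $t=A$, all $k$ entries $z_i^j$ equal one except with probability at most $ke^{-A}=1/20$. Marking gives $g_i(A)\ge0.6\cdot0.95-0.05>1/2$. Similarly $g_i(-A)<-1/2$. Averaging over $t$ yields
$$\mathbb E\Big[\sigma_i^{(1)}\sum_j(z_i^j-\theta_i)\Big]\ge\frac1{2A}.$$
The index $J$ is independent of the codewords and of $\sigma^{(1)}$. Also $\mathbb E[\sigma^{(1)}_i(z'_i-\theta_i)]=0$. Therefore
$$\mathbb E\langle\sigma^{(1)},\omega\rangle\ge\frac K{2Ak}.$$

**The clean dataset.** Given $\theta$, $J$ and $\sigma^{(0)}$, the $\omega_i$ are independent and centered, with variances at most $1/2$. So $\langle\sigma^{(0)},\omega\rangle$ has mean zero and second moment at most $K/2$.

Write $S_j=S(\mathcal A(D_j))$. Since $k\le n$ and $n$ is large, $n^{-2}\le1/(16Ak)$. Accounting for failure of the couplings,
$$\mathbb ES_1-\mathbb ES_0\ge\frac K{2Ak}-\frac{4K}{n^2}\ge\frac K{4Ak},\qquad \mathbb ES_0^2\le\frac K2+\frac{K^2}{n^2}\le K. \tag{6}$$

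**Privacy.** Condition on $D_0,D_1$ and $S$. Integrate the privacy inequalities over the level sets of the positive and negative parts of $S$, and then remove the conditioning. This gives
$$\mathbb ES_1-\mathbb ES_0\le(e^\varepsilon-1)\mathbb E|S_0|+\frac{2K}{n^2}\le2\varepsilon\sqrt K+\frac K{8Ak}.$$
Together with (6), this proves (5).

Under $\mu$-GDP, apply (1) and Cauchy–Schwarz conditionally, and then Jensen's inequality. The difference of means is at most $\sqrt{(e^{\mu^2}-1)K}\le2\mu\sqrt K$, and (5) follows again. ∎

## B Proof Details for Section 5

### B.1 Proof of Theorem 1

For large $C$, the hypotheses imply (4), $3h\le d-1$, and $K\ge\beta/(600\,m\log d)$.

**The construction is a staircase.** A distance of zero would put $x$ at a higher level, so distances are positive. Flipping a bit of the other register toward its target leaves the current name in place. Thus either the level rises, or the level is unchanged and the distance falls. This proves (S1). Within a level, only the $2h$ bits of $u_0,u_1$ affect the distances, which proves (S2).

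**Simulating queries.** Make the learner also query its own output. Given the codewords in its dataset, a query can be answered with at most five primitive calls:

- Two *level calls* determine which $N_i$, if any, contain $u_0$ and $u_1$.
- At most two *permutation calls*, $\Pi_ru_0$ and $\Pi_r^{-1}u_1$, decide membership in $\Gamma$. They are made only on names in $N_K$.
- At level $i<K$, one *door call* returns $F(u,b)$. By (3), it is needed only if some voter has $z_i=b$, and we make it only then.

There are at most $Q'=5(Q+1)$ calls in total.

**An ideal oracle.** This oracle keeps a table of the names it has issued.

- A level call on an issued name returns its recorded level. On any other string, it returns "none".
- A door or permutation call whose answer follows from an earlier call, including an inverse call, is answered consistently.
- Any other door or permutation call issues a uniformly random nonzero string that has not appeared before. Its level is one higher after a door call, and is $K$ after a permutation call.

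The ideal oracle does not depend on $\omega$.

We couple it with either real world. Regard the names as a uniformly random injection of $M=K(2K+1)2^{h/2}$ abstract vertices into the nonzero strings. Reveal this injection, the doors and the permutations only as calls require them. Stop at either of the following events.

1. A level call finds a name that has not been issued. Given the past, this has probability at most $M/(2^h-1-Q')$.
2. A new door or permutation call returns a name already issued. Its vertex is uniform among at least $2^{h/2}-Q'$ candidates, so this has probability at most $Q'/(2^{h/2}-Q')$.

Conditional on avoiding these events, each real answer has the ideal distribution. Since $2^{h/2}\ge Q^6$ and $K\le Q$, the coupling fails with probability at most
$$\frac{Q'M}{2^h-1-Q'}+\frac{(Q')^2}{2^{h/2}-Q'}=O(Q^{-3})\le n^{-2}. \tag{7}$$
This holds for both datasets, for all codewords and for every $\omega$.

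**Routes.** In the ideal experiment, give $*$ the empty route. A name issued by $F(u,b)$ inherits the route of $u$, followed by $2b-1$. A name issued by a permutation call inherits the route of its argument.

If the final query reports a ground point, let $\sigma$ be the route of its first register of level $K$. Otherwise put $\sigma=0$. Then $\sigma$ is computed from the dataset's codewords and independent randomness.

In the frozen world, as long as the coupling holds, every issued name has label congruent to the inner product of its route with the corresponding prefix of $\omega$. This follows by induction on the calls. Since $|\langle\sigma,\omega\rangle|\le K$, we obtain $S=\langle\sigma,\omega\rangle$ except with probability $n^{-2}$.

**Marking.** Fix any $k$ codewords and consider the connected world. By independence of the permutations,
$$\mathbb E\,\Big\|2^{-h}\sum_r\Pi_r-\mathbf 1\mathbf 1^\top/|N_K|\Big\|_F^2=2^{-h}(|N_K|-1)=O(Q^{-5}).$$
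So $\Pi$ is expanding with probability at least $0.99$. In that event, Lemmas 1 and 2 show that $D_1$ is benign.

Accuracy and (7) now imply that, in the ideal experiment,
$$\Pr(\sigma\ne0)\ge\tfrac23\cdot0.99-n^{-2}\ge0.6.$$
If all voters have $z_i=b$, the other door at level $i$ is never called. Hence $(2b-1)\sigma_i=1$ whenever $\sigma\ne0$, and the map is marking.

Lemma 3 applies to the frozen world. Since $k\le65\,mn\log d/\beta$, any budget $\varepsilon\le1$ satisfies
$$\varepsilon\ge\frac{c\,\beta^{3/2}}{n\,(m\log d)^{3/2}\log n}. \tag{8}$$
Each of $m$, $\log d$ and $\log n$ is $O(\log Q)$, which proves the theorem. ∎

### B.2 Proof of Theorem 2

Choose an even $h=\mathrm{poly}(\kappa)$ with $h\ge2\log_2p+6$, large enough to encode $\mathbb G_1^3$ by nonzero $h$-bit strings. For an integer constant $R$ chosen at the end, put
$$m=3h,\qquad K=\kappa^R,\qquad d=Km+1,\qquad \beta=\lceil272(K+1)m\log d\rceil.$$
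Then (4) holds for large $\kappa$, and all parameters are polynomial in $\kappa$.

**One lock.** Draw $a_0,a_1,a_2,s,t$ uniformly from $\mathbb Z_p$. Let $\zeta$ be uniform in the connected world, and $\zeta=0$ in the frozen world. The names are the encodings of
$$N=\{[(x_1,x_2,x_3)]_1:\ x_3=a_0+a_1x_1+a_2x_2\}.$$
Publish $[a_0]_2,[a_1]_2,[a_2]_2$ and
$$g_1=[(1,\ s,\ a_1+a_2s)]_1,\qquad g_2=[(t,\ st+\zeta,\ a_1t+a_2(st+\zeta))]_1.$$
Read the two halves of $r$ as integers $r_1,r_2$. Let $\Pi_r$ be translation by $r_1g_1+r_2g_2$, which permutes $N$. The pairing decides membership in $N$, and hence in $B(N,\Pi)$, in polynomial time.

*Key $b$* is the name with $(x_1,x_2)=(0,b)$. The *label* of a name is $x_2-sx_1$. Anyone who knows $s$ can test whether the label is $0$ or $1$.

If $\zeta\ne0$, then $g_1,g_2$ span the directions of the plane $N$. The translation by a uniform $r$ is then within $\ell_1$ distance $4p\,2^{-h/2}\le1/2$ of a uniform translation. Thus $\Pi$ is expanding.

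**The staircase.** Draw $K$ independent locks, with linked sets $B_0,\dots,B_{K-1}$. Split $x$ into $K$ blocks of $m$ bits, and put $\Gamma=\prod_iB_i$.

Off $\Gamma$, the level is the first $i$ whose block is outside $B_i$. Level $K$ is unused. Let $\rho_b$ be the Hamming distance from that block to $(0,\text{key }b\text{ of lock }i,0)$. Flipping a bit toward this target proves (S1). Only that block affects $\rho_b$ within a level, which proves (S2).

A voter's record lists its codeword and key $z_i$ of each lock $i$. The loss (3) is computed by a polynomial-size circuit containing only the published elements.

For a ground output, read the first name in each block $i$. Set $\sigma_i=1$ if its label is $1$, $\sigma_i=-1$ if its label is $0$, and $\sigma_i=0$ otherwise. For any other output, put $\sigma=0$. Let $S=\langle\sigma,\omega\rangle$.

The locks are independent of the codewords. So, in the frozen world, the coupling in Lemma 3 is exact, and it remains to check marking. Fix any $k$ codewords. The reductions below may hardwire them, so their conclusions hold uniformly over this choice.

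**The learner reaches the ground.** In the connected world, all $K$ values of $\zeta$ are nonzero except with probability $K/p$. Lemmas 1 and 2 then make $D_1$ benign. The output is therefore on the ground with probability at least $2/3-o(1)$.

Given $([s]_1,[t]_1,[st+\zeta]_1)$, one can choose $a_0,a_1,a_2$ and generate a lock with both its keys. Ground membership is efficiently testable. Switching the $K$ locks one at a time, SXDH in $\mathbb G_1$ shows that the probability is still at least $2/3-o(1)$ in the frozen world.

**The learner cannot change a unanimous label.** Suppose all voters have $z_i=b$. We claim that the output's name in block $i$ has a label other than $b$ with only negligible probability.

Given a challenge $([\alpha]_2,[y]_2,[y']_2)$, draw $a_0',a_1',s,t$ uniformly and implicitly set
$$a_2=\alpha,\qquad a_1=a_1'-s\alpha,\qquad a_0=a_0'-b\alpha.$$
This gives a correctly distributed frozen lock, and the elements $[a_j]_2$ are computable from the challenge. Moreover,
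$$g_1=[(1,s,a_1')]_1,\qquad g_2=tg_1,\qquad \text{key }b=[(0,b,a_0')]_1.$$
The other key is not needed. Generate the remaining locks normally and run the learner.

Every name of lock $i$ satisfies
$$x_3-a_0'-a_1'x_1=\alpha\xi,\qquad\text{where }\xi=x_2-sx_1-b.$$
A name with label different from $b$ thus supplies $[\xi]_1$ and $[\alpha\xi]_1$ with $\xi\ne0$. The test
$$\hat e([\alpha\xi]_1,[y]_2)=\hat e([\xi]_1,[y']_2)$$
then decides whether $y'=\alpha y$. Accepting exactly when such a name appears and the test passes gives advantage $1-1/p$ times the probability that it appears. SXDH in $\mathbb G_2$ proves the claim.

Consequently $\mathbb E[(2b-1)\sigma_i]\ge2/3-o(1)\ge0.6$, so Lemma 3 gives (8). Since $m=\mathrm{poly}(\kappa)$ and $\beta\ge\kappa^R$, choosing $R$ large makes $(m\log d)^{3/2}\log n=o(\beta^\eta)$. ∎

### B.3 Proof of Corollary 3

We show that every benign dataset is smoothly benign. This suffices, because $\min\widetilde L=\min L$. By Markov's inequality, rounding the learner's output then gives excess risk below $1/4$ with probability at least $\frac34\cdot\frac9{10}>\frac23$. Rounding preserves privacy and efficiency.

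Let $\gamma$ be the standard Gaussian measure, with density $\varphi$ in one dimension. Put $H_+=[1/d,\infty)$ and $H_-=-H_+$. If $|t|\le1/d$ and $Y\sim\gamma(\cdot\mid H_+)$, Cauchy–Schwarz gives
$$\mathbb E(f(Y)-f(t))^2\le\int_t^\infty f'(s)^2\,\mathbb E[(Y-t)\mathbf 1_{Y>s}]\,ds\le C\int_t^\infty (f')^2\,d\gamma. \tag{9}$$
The last step uses $\mathbb E[(Y+1)\mathbf 1_{Y>s}]\le C\varphi(s)$ for $s\ge-1$. The reflected inequality holds for $H_-$.

Now let $f$ be a function on $\mathbb R^d$, and put $\mathcal E=\mathbb E_{\widetilde\pi}\|\nabla f\|^2$. Along each coordinate line, $e^{-\beta\widetilde L}$ is monotone and is constant on each of $H_\pm$.

**Moving away from the coordinate hyperplanes.** Start with $W^0\sim\widetilde\pi$. To obtain $W^j$ from $W^{j-1}$, do nothing if coordinate $j$ lies in $H_+\cup H_-$. Otherwise resample it from $\gamma$, conditioned on the half-line where $e^{-\beta\widetilde L}$ is larger.

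Each of these kernels maps $\widetilde\pi$ to a measure at most $(1+3/d)\widetilde\pi$. So every $W^j$ has law at most $e^3\widetilde\pi$. Since $e^{-\beta\widetilde L}$ is nondecreasing in the direction of the move, (9) gives
$$\mathbb E(f(W^j)-f(W^{j-1}))^2\le C\,\mathbb E_{\widetilde\pi}(\partial_jf)^2.$$
Hence
$$\mathbb E(f(W^d)-f(W^0))^2\le Cd\,\mathcal E. \tag{10}$$

**Comparing with the cube.** The point $W^d$ lies in one of $2^d$ *cells*, each a product of half-lines $H_\pm$. Index them by $x\in\{0,1\}^d$. On cell $x$ we have $\widetilde L=L(x)$, so its mass $\nu_x$ is proportional to $\pi_D(x)$. Let $\bar f_x$ be the mean of $f$ on that cell.

By (9) with $t=1/d$ and tensorization, the variances within cells, weighted by $\nu_x$, sum to at most $C\mathcal E$.

Suppose $x,y$ differ in coordinate $j$. Let $R_{xy}$ be the union of their cells and the slab between them. On this region, $\widetilde L\le\max\{L(x),L(y)\}$. Applying (9) and its reflection at $t=0$ gives
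$$\min\{\nu_x,\nu_y\}(\bar f_x-\bar f_y)^2\le C\int_{R_{xy}}(\partial_jf)^2\,d\widetilde\pi.$$
For each $j$, these regions are disjoint. The spectral gap of noisy descent therefore gives a constant $a$ with
$$\int_{\text{cells}}(f-a)^2\,d\widetilde\pi\le C(1+t_{\rm rel})\,\mathcal E.$$
Combining this with (10) and the bound on the law of $W^d$,
$$\operatorname{Var}_{\widetilde\pi}f\le C(d+t_{\rm rel})\,\mathcal E.$$
For a benign dataset $t_{\rm rel}=O(\beta^4)$, so the right side is at most $\beta^5\mathcal E$ for large $\beta$. ∎

### B.4 Proof of Proposition 4

Draw a geometric time on $\{0,1,\dots\}$ with mean $\tau=100\lceil\beta^4\rceil$, and cap it at $\lceil3(1+\tau)\log n\rceil$. The cap changes the output with probability at most $n^{-3}$.

The time is at least $5\lceil\beta^4\rceil$ with probability at least $0.95$. On a benign dataset, the failure probability is therefore at most $0.05+2^{-5}+2^de^{-\beta/4}<1/3$.

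For privacy, first ignore the cap. Let $U_s$, for $s\in[0,1]$, interpolate linearly between $\beta L(\cdot\,;D_0)$ and $\beta L(\cdot\,;D_1)$. Put
$$p_0=2^{-d},\qquad \pi=2^{-d}e^{-U_s},\qquad c_{xy}=\frac\tau{2d}\min\{\pi(x),\pi(y)\}.$$
By (2), $|\partial_s\log\pi|$ and $|\partial_s\log c_{xy}|$ are at most $\beta/n$ for almost every $s$. Below, sums containing $c$ run over edges, and $\nabla$ is the difference along an edge.

Let $P$ be noisy descent for $U_s$. The stopped chain has kernel $T=(I+\tau(I-P))^{-1}$. Fix an event $E$, and set
$$f=\mathbf 1_E+n^{-3}\mathbf 1_{E^c},\qquad g=Tf\in[n^{-3},1],\qquad u=Te^{U_s}\in[1,e^\beta].$$
For every function $\psi$,
$$\sum c\,\nabla g\nabla\psi=\sum\pi(f-g)\psi,\qquad \sum c\,\nabla u\nabla\psi=\sum(p_0-\pi u)\psi. \tag{11}$$
The expectation of $f$ at the output is $Z(s)=\sum p_0g=\sum\pi uf$. Differentiate the first identity in (11), then take $\psi=u$ and use the second identity. This gives
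$$Z'=\sum\dot\pi\,u(f-g)-\sum\dot c\,\nabla u\nabla g.$$
Therefore
$$|Z'|\le\frac\beta n(Z+X),\qquad X:=\sum\pi ug+\sum c\,|\nabla u||\nabla g|. \tag{12}$$

To bound $X$, put $\alpha_1=1/\beta$ and $\alpha_2=1/(3\log n)$. Then $u^{\alpha_1}$ and $g^{-\alpha_2}$ lie in $[1,e]$. Define
$$\psi_1=(1+\alpha_1)u^{\alpha_1}g^{1-\alpha_2},\qquad \psi_2=(1-\alpha_2)u^{1+\alpha_1}g^{-\alpha_2}.$$
Interpolate $u$ and $g$ linearly along an edge, and write $y_1=u^{1+\alpha_1}$ and $y_2=g^{1-\alpha_2}$. Then
$$\nabla u\nabla\psi_1-\nabla g\nabla\psi_2=\int_0^1(y_1''y_2-y_1y_2'')\ \ge\ \sqrt{2\alpha_1\alpha_2}\,|\nabla u||\nabla g|.$$
The inequality is the arithmetic–geometric mean inequality applied to the integrand, which equals
$$\alpha_1(1+\alpha_1)u^{\alpha_1-1}g^{1-\alpha_2}(\nabla u)^2+\alpha_2(1-\alpha_2)u^{1+\alpha_1}g^{-1-\alpha_2}(\nabla g)^2.$$

Multiply by $c$ and sum over edges. By (11), the left side becomes
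$$\sum p_0\psi_1-\sum\pi f\psi_2-(\alpha_1+\alpha_2)\sum\pi u^{1+\alpha_1}g^{1-\alpha_2}.$$
This is at most $2e^2Z-\sqrt{2\alpha_1\alpha_2}\sum\pi ug$. Hence $X\le e^2\sqrt{6\beta\log n}\,Z$, and (12) gives $|Z'|\le\varepsilon Z$.

Integrating over $s$, the uncapped output laws satisfy
$$P_j(E)\le e^\varepsilon\big(P_{1-j}(E)+n^{-3}\big),\qquad j=0,1.$$
Restoring the cap gives a total additive error of at most $(1+2e)n^{-3}\le n^{-2}$. ∎
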